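# Simplices and Chebyshev Bands: Optimal Norm-Constrained DeepWalk Embeddings of Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal DeepWalk embeddings of block models are understood at two extremes: short vectors cluster by community, and unconstrained vectors reproduce the logarithm of the co-occurrence matrix. We solve the problem in between. Consider a symmetric block model with polynomial degree $\Delta$, any fixed number of communities and any fixed window, embedded in sufficiently high dimension with vectors of length at most $R$. We determine the optimal value up to an additive $o(1)$, together with the fitted distribution. The vectors cluster on a simplex up to an explicit radius and no further. They then pass through one stage for each walk length $t$, which ends in a sharp transition at $R^2\sim\frac12\Delta^{t/2}\log(n/\Delta^t)$. Our main theorem shows that during stage $t$ the optimal vectors concentrate on $t+1$ narrow bands in the spectrum of the centered adjacency matrix, located at $2\sqrt\Delta\cos(\pi m/t)$. Node and context vectors are equal and opposite on alternate bands. For $t\ge2$, only a fraction $1/(2t)$ of the squared norm lies at the top of the spectrum.

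## 1 INTRODUCTION

A node embedding represents the vertices of a graph by vectors. For spectral embeddings we know exactly what these vectors are, since their coordinates are leading eigenvectors. DeepWalk (Perozzi et al., 2014) and node2vec (Grover & Leskovec, 2016) instead maximize a nonlinear objective built from random walks, and their optimal vectors are much harder to describe.

Existing descriptions cover two extremes. With unconstrained vectors of dimension $n$, the inner products are entrywise logarithms of normalized co-occurrence counts (Levy & Goldberg, 2014; Qiu et al., 2018). Zhang & Tang (2021) and Barot et al. (2021) study the leading singular vectors of this matrix on stochastic block models (SBMs). Kojaku et al. (2024) linearize the logarithm and argue that the embedding is essentially the Laplacian spectral embedding. Zhao et al. (2024) describe the limit of vanishing regularization by a semidefinite program.

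At the other extreme, Harker & Bhaskara (2023) restrict the vectors to the unit ball. For two communities whose co-occurrence ratio exceeds $e^2$, they prove that optimal DeepWalk vectors gather at two antipodal points. Davison (2022), Davison & Austern (2023) and Davison et al. (2024) prove convergence for bounded negative sampling embeddings in more general models. Harker & Bhaskara (2024) analyze gradient descent while the vectors are small. In all of this work, the randomness of the graph is an error term. This leaves the following question.

> What are the optimal vectors once they are long enough to fit the graph itself, and not only its expectation?

Replacing the co-occurrence matrix by its mean is no longer valid here. Moreover, fitting individual pairs of nodes is worth order $\log n$ in the objective, while the communities are worth only a constant. We therefore need upper and lower bounds that agree to an additive $o(1)$.

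**Results.** We study the objective of Harker & Bhaskara (2023) over a ball of radius $R$, on a symmetric SBM of degree $\Delta=n^\alpha$.

1. We find the optimal value and the fitted distribution as functions of $R$. Pairs at distance $t$ are learned abruptly at $R^2=\frac12\Delta^{t/2}(\log(n/\Delta^t)+O(1))$, and we determine the solution inside each of these critical windows. [Theorem 5.]

2. For constant $R$, the community means form a regular simplex, and the variance within communities tends to $\max(R^2-R_0^2,0)$ for an explicit $R_0$. In particular, the ratio $e^2$ is the exact threshold for clustering in high dimension. [Theorem 8.]

3. Our main result identifies the rest of the embedding. On the way to the $t$-th transition, it concentrates on eigenvectors located at the extrema of the $t$-th Chebyshev polynomial. For $t\ge2$ we also find the weight of each extremum. For example, when $t=2$, half of the squared norm lies at the *center* of the spectrum. [Theorem 9.]

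The proofs draw on several known ideas. The upper bound is an instance of maximum entropy duality (Dudík et al., 2007), and the simplex is familiar from neural collapse (Lu & Steinerberger, 2022). For $t=1$, the lower bound is related to the wave constructions for semidefinite programs on random graphs (Csóka et al., 2015; Montanari & Sen, 2016). Banks et al. (2021) use polynomials in the adjacency matrix to prescribe average inner products at several distances. We use self-avoiding path matrices as in Massoulié (2014), and the link between path counts and Chebyshev polynomials as in Sodin (2007).

Section 2 sets up the problem. Section 3 constructs a dual certificate, and Section 4 shows that it is tight. Section 5 derives the structure of the vectors from this tightness.

## 2 BACKGROUND AND PROBLEM SETUP

**Common Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle F,Z\rangle=\sum_{ij}F_{ij}Z_{ij}$. The rows of $X$ and $Y$ are $x_i$ and $y_j$. The factorization norm (Linial et al., 2007) is
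$$\gamma_2(Z)=\min_{Z=XY^\top}\ \max_i\|x_i\|\cdot\max_j\|y_j\|.$$
It is at most the largest length of a row of $Z$, and $|\langle F,Z\rangle|\le n\|F\|\gamma_2(Z)$ for $n\times n$ matrices.

We scale the Chebyshev polynomials to $[-2,2]$:
$$\mathsf T_m(2\cos\vartheta)=\cos m\vartheta,\qquad \mathsf U_m(2\cos\vartheta)=\frac{\sin(m+1)\vartheta}{\sin\vartheta}.$$
For $m\ge1$, both $2\mathsf T_m$ and $\mathsf U_m$ are monic. We also put $\psi(z)=e^z-1-z$, which satisfies $\psi(z)\ge\frac13\min(z^2,|z|)$ and $|z|\le\psi(z)+1$.

Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. The constants $c,C>0$ do not depend on $n$ and may change from line to line.

### 2.1 Stochastic Block Model

Fix $K\ge2$ and $\lambda,\alpha\in(0,1)$, and let $\Delta=n^\alpha$. The nodes form communities $V_1,\dots,V_K$ of equal size, and $\sigma_i$ is the community of node $i$. Put
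$$\chi(a,b)=K\,\mathbb 1\{a=b\}-1,\qquad \chi_{ij}=\chi(\sigma_i,\sigma_j),\qquad \bar A_{ij}=\frac\Delta n(1+\lambda\chi_{ij}).$$
Distinct nodes $i,j$ are joined independently with probability $\bar A_{ij}$. The transition matrix between communities is $\Pi_{ab}=(1+\lambda\chi(a,b))/K$, and $\Pi^s_{ab}=(1+\lambda^s\chi(a,b))/K$.

Let $A$ be the adjacency matrix, $D$ the degree matrix, $W=D^{-1}A$ the walk matrix, and $\pi_i=D_{ii}/\operatorname{tr}D$. Let $\partial_s(i)$ be the set of nodes at distance exactly $s$ from $i$. Define
$$H=\frac{A-\mathbb EA}{\sqrt\Delta},\qquad N=D^{-1}(A-\bar A),\qquad \varepsilon=\sqrt{\frac{\log n}{\Delta}}.$$
Let $J$ be the orthogonal projection onto the vectors that sum to zero on each community. The following estimates are proved in Appendix A.

**Lemma 1.** *Fix $s\ge1$. W.h.p. the following hold, uniformly over nodes.*

1. *$n\pi_i=1+O(\varepsilon)$, $\ \|H\|\le2+O(n^{-c})$, and $\|\sqrt\Delta N-H\|=O(n^{-c})$.*
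2. *$(W^s-N^s)_{ij}=(1+\lambda^s\chi_{ij}+O(\varepsilon))/n$. Each row and column of $N^s$ has $\ell_1$ norm $O(1)$ and sums to $O(\varepsilon)$ over each community.*
3. *If $s\alpha<1$, then $|\partial_s(i)|=(1+O(n^{-c}))\Delta^s$, and $W^s_{ij}\ge(1-O(\varepsilon))\Delta^{-s}$ for $j\in\partial_s(i)$. Hence row $i$ of $W^s$ is within $O(n^{-c})$ of $\Delta^{-s}\mathbb 1_{\partial_s(i)}$ in $\ell_1$.*

### 2.2 DeepWalk

Fix a window $T$ and positive weights $w_1,\dots,w_T$ with sum one, and let $P=\sum_sw_sW^s$. For walks of length $L>T$, the normalized co-occurrence matrix tends to $(\pi_iP_{ij})$ with $w_s\propto L-s$ as the number of walks grows (Harker & Bhaskara, 2023, Lemma 1). For node and context embeddings $X,Y\in\mathbb R^{n\times d}$, the objective is
$$\mathcal L(X,Y)=\sum_{i,j}\pi_iP_{ij}\log Q_{ij},\qquad Q_{ij}=\frac{e^{\langle x_i,y_j\rangle}}{\sum_le^{\langle x_i,y_l\rangle}}.$$
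A solution is *feasible* if all its vectors have length at most $R$. The maximum over feasible solutions is $\mathrm{OPT}$, and a feasible solution is *$\delta$-optimal* if its value is at least $\mathrm{OPT}-\delta$.

Entropy and divergence of stochastic matrices are averaged over rows with weights $\pi$. Thus $\mathcal L=-\mathrm{Ent}(P)-\mathrm{KL}(P\|Q)$.

We write $\bar x_a,\bar y_a$ for the means over $V_a$, and $\bar y$ for the mean of all context vectors. The variance within communities is
$$v_X^2=\frac1n\sum_i\|x_i-\bar x_{\sigma_i}\|^2=\frac1n\|JX\|_F^2,$$
and $v_Y^2$ is defined in the same way. With $\Lambda=\sum_sw_s\lambda^s$, the *critical radius* is given by
$$R_0^2=\frac{K-1}K\log\frac{1+(K-1)\Lambda}{1-\Lambda}.$$

**Definition 2 (Stages).** Let $1\le t\le T$ with $t\alpha<1$, and put
$$\ell=\log\frac n{\Delta^t},\qquad R_+^2=R^2-R_0^2,\qquad\rho=\frac{2R_+^2}{\Delta^{t/2}},\qquad\hat\rho=\min(\rho,1).$$
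The parameters $R=R(n)$ and $d=d(n)$ are *in stage $t$* if all of the following hold.

- For $t=1$, $R\ge R_0+\Omega(1)$. For $t\ge2$, $R^2\gg\Delta^{(t-1)/2}\log n$.
- For $t<T$, $R^2\ll\Delta^{(t+1)/2}$. For $t=T$, $\rho\le\ell+O(1)$.
- $d\ge\min\{n,\ R^2(R^2+\Delta^{t/2})\log^2n\}$.

The ranges of $R$ in consecutive stages overlap. Radii beyond the last stage are treated in Section 4.3.

## 3 FROM CO-OCCURRENCES TO A CHEBYSHEV CERTIFICATE

We first explain informally why Chebyshev polynomials appear. Suppose the embedding has already fitted the walks shorter than $t$. The gradient of the objective is then roughly a polynomial of degree $t$ in $H$. Its leading coefficient is set by the weight $u$ of $t$-step walks not yet fitted, while its lower coefficients can be changed almost for free. The dual problem penalizes the norm of this gradient, and the monic polynomial of least norm on $[-2,2]$ is $2\mathsf T_t$.

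For $0\le u\le w_t$, define
$$G_u(a,b)=u\,(1+\lambda^t\chi(a,b))+\sum_{s>t}w_s(1+\lambda^s\chi(a,b)).$$
When $G_u>0$, write $\log G_u=g_u+\theta_u\chi$. The matrix $G_u$ is proportional to $1+\Lambda_u\chi$, where $\Lambda_u$ is an average of the powers $\lambda^s$. Since weight has been removed from the shortest walks, $\Lambda_u\le\Lambda$. Therefore $0<(K-1)\theta_u\le R_0^2$, with equality when $t=1$ and $u=w_1$.

**Lemma 3 (Certificate).** *Suppose $\min G_u=\Omega(1)$. W.h.p. there are a stochastic matrix $\tilde P$ and a matrix $\Gamma=J\Gamma J$ such that, for all $X,Y$,*
$$\mathcal L(X,Y)=-\mathrm{Ent}(\tilde P)-\mathrm{KL}(\tilde P\|Q)+\tfrac1n\langle\Gamma,XY^\top\rangle.\tag1$$
*They satisfy*
$$\big\|\Gamma-2u\Delta^{-t/2}J\,\mathsf T_t(H)J\big\|=O\big(u\Delta^{-t/2}n^{-c}+\Delta^{-(t+1)/2}\big),\tag2$$
$$\tilde P=\tilde w_0I+\sum_{1\le s<t}\tilde w_sW^s+(w_t-u)W^t+F,\qquad F_{ij}=\frac{G_u(\sigma_i,\sigma_j)+O(\varepsilon)}n.\tag3$$
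*Here $\tilde w_s=w_s+O(1/\Delta)$ for $s\ge1$, while $\tilde w_0=O(1/\Delta)$ and vanishes for odd $t$. Moreover, $\tilde P_{ij}\ge c\,(1/n+\sum_{1\le s<t}W^s_{ij})$, and $\tilde P_{ii}\ge c/\Delta$ if $t\ge2$.*

*Proof.* Let $\hat D=\operatorname{diag}(n\pi)$, and set
$$E=2u\Delta^{-t/2}\,\mathsf T_t(\sqrt\Delta N)+\sum_{s>t}w_sN^s,\qquad\Gamma=J\hat DEJ,\qquad\tilde P=P-\hat D^{-1}\Gamma.$$
Lemma 1(1) gives (2).

The first term of $E$ is $uN^t$ plus terms $O(\Delta^{-m})N^{t-2m}$ with $m\ge1$. By Lemma 1(2), the rows and columns of $\hat DE$ sum to $O(\varepsilon)$ over each community. So $\hat D^{-1}\Gamma-E$ has entries $O(\varepsilon/n)$. Substituting $N^s=W^s-(W^s-N^s)$ for $s\ge1$ gives (3), with $\tilde w_0=-2u\Delta^{-t/2}\mathsf T_t(0)$.

Note that $W^2_{ii}\ge c/\Delta$. For $t=2$ we have $\tilde w_0=2u/\Delta\ge0$. For $t\ge3$ we have $|\tilde w_0|\le2\Delta^{-2}$, which is dominated by $\tilde w_2W^2_{ii}$. This proves the lower bounds on $\tilde P$.

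Finally, the rows of $\Gamma$ sum to zero. Hence $\tilde P$ is stochastic and $\sum_{ij}\Gamma_{ij}\log Q_{ij}=\langle\Gamma,XY^\top\rangle$, which gives (1). □

A small divergence in (1) determines the community geometry.

**Lemma 4.** *Let $\tilde P$ be stochastic with entries at least $c/n$. Suppose $\log(n\tilde P_{ij})=g+\theta\chi_{ij}+o(1)$ outside a set of $n^{2-c}$ pairs, where $g,\theta=O(1)$. If $\mathrm{KL}(\tilde P\|Q)\to0$, then for every $b$,*
$$\frac1n\sum_i\big|\langle x_i,\bar y_b-\bar y\rangle-\theta\chi(\sigma_i,b)\big|\to0.$$

*Proof.* We have
$$\mathrm{KL}(\tilde P\|Q)=\sum_{ij}\pi_i\tilde P_{ij}\,\psi\big(\log(Q_{ij}/\tilde P_{ij})\big).\tag4$$
Since $\pi_i\tilde P_{ij}\ge c/n^2$, the average of $|\log(Q_{ij}/\tilde P_{ij})|$ over all pairs tends to zero. Since $|\log(n\tilde P_{ij})|=O(\log n)$, so does the average of $|\log(nQ_{ij})-g-\theta\chi_{ij}|$. Now $\langle x_i,\bar y_b-\bar y\rangle$ is the mean of $\log(nQ_{ij})$ over $j\in V_b$ minus its mean over all $j$. □

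## 4 THE OPTIMUM AS A FUNCTION OF THE RADIUS

### 4.1 Solution Value and Fitted Distribution

The following functions do not depend on the community $a$:
$$h(u)=\ell+\log(w_t-u)-\sum_b\Pi^t_{ab}\log G_u(a,b),$$
$$\Phi(u)=(w_t-u)\big(\ell+\log(w_t-u)\big)+\frac1K\sum_bG_u(a,b)\log G_u(a,b)+u\rho.$$
We have $\Phi'=\rho-h$, and $h$ decreases strictly to $-\infty$ as $u\to w_t$. So $\Phi$ has a unique minimizer $u^*$ on $[0,w_t]$. It is zero if $\rho\ge h(0)$, and otherwise it solves $h(u^*)=\rho$. Note that $h(0)=\ell+O(1)$ for $t<T$, and $h(0)=\infty$ for $t=T$.

Define $Q^*_{ii}=0$ and
$$Q^*_{ij}=\begin{cases}w_s\Delta^{-s}&\text{if }\operatorname{dist}(i,j)=s,\ 1\le s<t,\\(w_t-u^*)\Delta^{-t}&\text{if }\operatorname{dist}(i,j)=t,\\G_{u^*}(\sigma_i,\sigma_j)/n&\text{if }\operatorname{dist}(i,j)>t.\end{cases}$$

**Theorem 5.** *In stage $t$, w.h.p.,*
$$\mathrm{OPT}=-\log n+\sum_{1\le s<t}w_s\log\frac{w_sn}{\Delta^s}+\Phi(u^*)+o(1).$$
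*Moreover, every $o(1)$-optimal solution satisfies, for every $b$,*
$$\frac1n\sum_{ij}|Q_{ij}-Q^*_{ij}|\to0,\qquad\frac1n\sum_i\big|\langle x_i,\bar y_b-\bar y\rangle-\theta_{u^*}\chi(\sigma_i,b)\big|\to0.$$

**Remark.** The fitted model gives total probability $w_t-u^*+o(1)$ to the nodes at distance $t$. This moves from $0$ to $w_t$ while $2R^2/\Delta^{t/2}$ crosses a window of constant width around $\log(n/\Delta^t)$. The last conclusion says that a linear image of the node vectors always clusters on a regular simplex, whose size is $\theta_{u^*}$.

### 4.2 Proof of Theorem 5

We need a solution that makes the certificate tight. Factoring the indicator of pairs at distance $t$ in the obvious way costs $\Delta^{t/2}$ in $\gamma_2$ norm. The key lemma halves this cost by allowing tiny entries at larger distances. It also shows that a correction depending on the communities costs only a second order amount.

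**Lemma 6.** *Let $t\alpha<1$ and $|\zeta|\le1$, and put $\omega_{ij}=1+\zeta(\chi_{ij}-(K-1)\lambda^t)$. W.h.p. there is a matrix $\Omega$ with*
$$\gamma_2(\Omega)\le\tfrac12\Delta^{t/2}\big(1+O(\zeta^2+\log^{-4/3}n)\big)$$
*and the following form. At most $n^{1-c}$ of its rows are zero. In every other row, $\Omega_{ij}=0$ at distances below $t$, $\ \Omega_{ij}=\omega_{ij}$ at distance $t$, and $|\Omega_{ij}|\le n^{-c}$ at distances above $t$.*

The proof is in Appendix B. In Appendix C we use $\Omega$ to prove the next lemma. From now on, we apply Lemma 3 with
$$u=w_t\ \text{ if }\rho\le\ell/2,\qquad u=u^*\ \text{ if }\rho>\ell/2.$$
In the first case, $h(u^*)=\rho$ gives $w_t-u^*=O(n^{-c})$. So in both cases $u=u^*+O(n^{-c})$ and $\Phi(u)=\Phi(u^*)+o(1)$. Definition 2 also ensures that $\min G_u=\Omega(1)$ and $u\rho=O(\log n)$.

**Lemma 7.** *In stage $t$, w.h.p., $\mathrm{OPT}\ge-\mathrm{Ent}(\tilde P)+u\rho-o(\hat\rho)$.*

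*Proof of Theorem 5.* By (1) and Lemma 7, every $\delta$-optimal solution satisfies
$$\mathrm{KL}(\tilde P\|Q)+u\rho\le\tfrac1n\langle\Gamma,XY^\top\rangle+\delta+o(\hat\rho).\tag5$$
By Lemma 1(1), $\|\mathsf T_t(H)\|\le1+O(n^{-c})$. Using (2) and $\Gamma=J\Gamma J$, every feasible solution satisfies
$$\tfrac1n\langle\Gamma,XY^\top\rangle\le\Big(2u\Delta^{-t/2}\big(1+O(n^{-c})\big)+O\big(\Delta^{-(t+1)/2}\big)\Big)v_Xv_Y.\tag6$$
Since $v_Xv_Y\le R^2$, the right side is at most $u\rho+o(1)$. Hence $\mathrm{OPT}=-\mathrm{Ent}(\tilde P)+u\rho+o(1)$, and $\mathrm{KL}(\tilde P\|Q)\to0$ whenever $\delta\to0$.

By (3) and Lemma 1(3), each row of $\tilde P$ is within $O(n^{-c})$ of the same row of $Q^*$ in $\ell_1$. An $\ell_1$ change of size $\eta\le1/2$ changes $\sum_jp_j\log p_j$ by at most $\eta\log(n/\eta)$. Evaluating this sum on $Q^*$ gives the formula for $\mathrm{OPT}$. The other two claims follow from Pinsker's inequality and Lemma 4. □

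### 4.3 Discussion

The last stage ends at the unconstrained optimum. Let $t$ be the largest index with $t\le T$ and $t\alpha<1$.

If $t<T$ and $(t+1)\alpha>1$, take $u=0$. The rows of $P-\tilde P$ have $\ell_1$ norm $O(\sqrt n\|\Gamma\|)=O(n^{-c})$. Hence $\mathrm{OPT}=-\mathrm{Ent}(P)+o(1)$ once $\rho\ge h(0)$.

If $t=T$, the transition is the logistic curve
$$u^*=\frac{w_T}{1+e^{\rho-\ell+I}},\qquad I=\sum_b\Pi^T_{ab}\log(K\Pi^T_{ab}).$$
The value in Theorem 5 then approaches $-\mathrm{Ent}(P)$ as $\rho-\ell$ grows.

In either case, $\mathrm{OPT}$ is monotone in $R$ and never exceeds $-\mathrm{Ent}(P)$. So beyond the last window, every $o(1)$-optimal solution has $\mathrm{KL}(P\|Q)\to0$. This is the regime described by the matrix factorization results. We do not treat a final stage with $\Delta^t=n$ exactly.

## 5 STRUCTURE OF NEAR OPTIMAL SOLUTIONS

We now describe the vectors themselves, beginning with a constant radius.

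**Theorem 8.** *Fix $R>0$ and let $\hat R=\min(R,R_0)$. Let $d\ge\sqrt\Delta\log^3n$. (If $R\le R_0$, then $d\ge K-1$ suffices.) W.h.p., every $o(\Delta^{-1/2})$-optimal solution satisfies*
$$\|\bar x_a-\bar y_a\|\to0,\qquad\langle\bar x_a,\bar x_b\rangle\to\frac{\hat R^2\,\chi(a,b)}{K-1},\qquad v_X^2,\ v_Y^2\to R^2-\hat R^2.$$

For $K=2$ we have $R_0^2=\frac12\log\frac{1+\Lambda}{1-\Lambda}$. When $T=2$, the fraction is the ratio $a/b$ of Harker & Bhaskara (2023). So in high dimension, optimal vectors in the unit ball cluster if and only if $a/b\ge e^2$.

*Proof.* We first show that
$$\langle\bar x_a,\bar y_b-\bar y\rangle=\frac{\hat R^2\chi(a,b)}{K-1}+o(1),\qquad v_Xv_Y\ge R^2-\hat R^2-o(1).\tag7$$
If $R>R_0$, we are in stage 1 with $u=w_1$ and $\rho\asymp\Delta^{-1/2}$. The first part of (7) follows from Theorem 5, and the second from (5) and (6).

If $R\le R_0$, the second part is trivial. For the first, let $\tilde P$ be the row-wise softmax of $R^2\chi_{ij}/(K-1)$. Then $\tilde P_{ij}=(1+\Lambda'\chi_{ij})/n$ with $\Lambda'\le\Lambda$. By Lemma 1, uniformly over feasible solutions,
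$$\mathcal L(X,Y)=-\mathrm{Ent}(\tilde P)-\mathrm{KL}(\tilde P\|Q)+(\Lambda-\Lambda')\frac{\langle\chi,XY^\top\rangle}{n^2}+o(1).$$
The matrix $(\chi_{ij}/n)$ is an orthogonal projection, so the fraction is at most $R^2$. A regular simplex of radius $R$ attains this bound and has zero divergence. Hence $\mathrm{KL}(\tilde P\|Q)\to0$ for our solution, and Lemma 4 gives (7).

In both cases, expanding the squares and using feasibility gives
$$\frac1K\sum_a\|\bar x_a-\bar y_a+\bar y\|^2+\|\bar y\|^2+(v_X-v_Y)^2\le2R^2-\frac2K\sum_a\langle\bar x_a,\bar y_a-\bar y\rangle-2v_Xv_Y\le o(1).$$
With (7), this proves the first two claims. Then $v_X^2,v_Y^2\le R^2-\hat R^2+o(1)$ by feasibility, and (7) gives the third. □

When $R>R_0$, the squared length $R_+^2$ is therefore spent on the deviations $JX$ and $JY$ from the community means. Our main theorem locates these deviations. Let $(\eta_k,z_k)$ be orthonormal eigenpairs of $H$, and define the probability measure
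$$\mu_X=\sum_k\frac{\|z_k^\top JX\|^2}{\|JX\|_F^2}\,\delta_{\eta_k}.$$
Define $\mu_Y$ in the same way. Let $\xi_m=2\cos(\pi m/t)$ for $0\le m\le t$, so that $\mathsf T_t(\xi_m)=(-1)^m$.

**Theorem 9 (Chebyshev bands).** *In stage $t$, suppose that $u^*=\Omega(1)$, that is, the $t$-th transition is not yet complete. W.h.p., every $o(\hat\rho)$-optimal solution has the following properties.*

1. *$v_X^2$ and $v_Y^2$ are $(1+o(1))R_+^2$, and $\|JX-\mathsf T_t(H)JY\|_F^2=o(nR_+^2)$.*
2. *$\mu_X$ and $\mu_Y$ put mass $1-o(1)$ within distance $o(1)$ of $\{\xi_0,\dots,\xi_t\}$.*
3. *If $t\ge2$, both measures converge weakly to*
$$\frac1{2t}\,\delta_2+\frac1t\sum_{m=1}^{t-1}\delta_{2\cos(\pi m/t)}+\frac1{2t}\,\delta_{-2}.$$

For $t\ge2$, the hypotheses include every radius with
$$\Delta^{(t-1)/2}\log n\ll R^2\le\big(\tfrac12-c\big)\Delta^{t/2}\log(n/\Delta^t).$$
The limit does not depend on $K$, $\lambda$, $\alpha$ or the window weights. Parts 1 and 2 show that on the $m$-th band, the node embedding is asymptotically $(-1)^m$ times the context embedding.

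*Proof.* Write $X^\circ=JX$ and $Y^\circ=JY$. We first note that $v_X^2,v_Y^2\le(1+o(1))R_+^2$. By passing to subsequences, we may assume that $R\to\infty$ or that $R$ is bounded. In the first case the bound follows from feasibility. In the second, $t=1$ and the proof of Theorem 8 applies unchanged.

By (2),
$$\frac1n\langle\Gamma,XY^\top\rangle=u\rho\,\frac{\langle X^\circ,\mathsf T_t(H)Y^\circ\rangle}{nR_+^2}+o(\rho).$$
The fraction on the right is at most $1+o(1)$. Since $u=\Omega(1)$, inequality (5) forces
$$\langle X^\circ,\mathsf T_t(H)Y^\circ\rangle=(1+o(1))\,nR_+^2,\qquad\mathrm{KL}(\tilde P\|Q)=o(\rho).\tag8$$
This is near equality in Cauchy–Schwarz, which proves part 1. It also shows that $\int\mathsf T_t^2\,d\mu_X$ and $\int\mathsf T_t^2\,d\mu_Y$ tend to one. The spectrum of $H$ lies in $[-2-o(1),2+o(1)]$, and on $[-2,2]$ we have $|\mathsf T_t|<1$ except at the points $\xi_m$. This proves part 2. Together, parts 1 and 2 show that $\mu_X$ and $\mu_Y$ have the same subsequential limits.

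Now let $t\ge2$. We claim that
$$\langle X^\circ,H^sY^\circ\rangle=o(nR_+^2)\qquad\text{for }0\le s<t.\tag9$$
Put $\tilde Z_{ij}=\log(nQ_{ij})$. This matrix differs from $XY^\top$ by a constant in each row, so $J\tilde ZJ=X^\circ Y^{\circ\top}$. By Lemma 1(1), the left side of (9) equals $\Delta^{s/2}\langle JN^sJ,\tilde Z\rangle+o(nR_+^2)$. From (4), the bound $|z|\le\psi(z)+1$ and $\mathrm{KL}(\tilde P\|Q)=o(1)$, we get
$$\sum_{ij}\tilde P_{ij}|\tilde Z_{ij}|=O(n\log n).$$

For $1\le s<t$, Lemmas 1 and 3 give $|(JN^sJ)_{ij}|\le W^s_{ij}+C/n\le C\tilde P_{ij}$. The resulting bound $O(n\Delta^{s/2}\log n)$ is $o(nR_+^2)$ by Definition 2.

For $s=0$, use $|J_{ij}|\le\mathbb 1\{i=j\}+K/n$. The second term contributes $O(n\log n)$. Since $\tilde P_{ii}\ge c/\Delta$, equations (4) and (8) give
$$\sum_i|\tilde Z_{ii}|\le O(n\log n)+Cn\Delta\cdot\mathrm{KL}(\tilde P\|Q)=o(nR_+^2),$$
where we used $\Delta\rho\le2R_+^2$. This proves (9).

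Let $\sum_m\mu_m\delta_{\xi_m}$ be a subsequential limit of $\mu_Y$. Substituting part 1 into (9) gives
$$\sum_{m=0}^t(-1)^m\mu_m\,\xi_m^s=0\qquad\text{for }0\le s<t.$$
This Vandermonde system has a one-dimensional solution space. The weights in part 3 solve it, because they are the law of $2\cos\vartheta$ for $\vartheta$ uniform on the $2t$ multiples of $\pi/t$, under which $\cos t\vartheta\cos s\vartheta$ has mean zero for $0\le s<t$. They are therefore the only solution with total mass one. □

## 6 CONCLUSION

We have followed the optimal DeepWalk embedding of a symmetric block model from the clustered regime to the matrix factorization regime. In between, almost all of the norm of a long embedding is spent on fitting walks of one length. Until that length is learned, the vectors lie on the Chebyshev bands of the spectrum, and for $t\ge2$ most of their norm is far from the leading eigenvectors.

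Several cases remain open. We have not determined how the norm is split between the two bands when $t=1$. Nor have we described the vectors just after a completed transition, where $R^2=\Theta(\Delta^{t/2}\log n)$ and only Theorem 5 applies. Our results also do not cover negative sampling, subpolynomial degrees, or dimensions below those in Definition 2.

## A PROOF OF LEMMA 1

By Chernoff's bound, w.h.p. every node $i$ has $(1+O(\varepsilon))\Delta\Pi_{\sigma_ib}$ neighbors in each $V_b$. This gives the claim about $\pi$. For $\|H\|$ we use the following result of Latała et al. (2018, Section 4). If a symmetric matrix $H$ has independent centered entries bounded by $b$, and the variances in each row sum to at most one, then
$$\Pr\big[\|H\|\ge2(1+\eta)+x\big]\le n\,e^{-\eta x^2/(Cb^2)}\qquad(0<\eta\le1,\ x\ge0).$$
Take $b=\Delta^{-1/2}$ and $\eta=x=\Delta^{-1/4}$. The identity $\sqrt\Delta N=\Delta D^{-1}(H-\bar A_{11}I/\sqrt\Delta)$ completes part 1.

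The neighbor counts give part 2 for $s=1$. The claims about rows and columns then follow for all $s$ by multiplication. For $B_s=W^s-N^s$ we have $B_{s+1}=WB_s+B_1N^s$. By induction and the neighbor counts, $WB_s$ has the required form. Each row of $B_1$ is constant on communities and has entries $O(1/n)$, so $B_1N^s$ has entries $O(\varepsilon/n)$.

For part 3, reveal the neighborhood of $i$ by breadth-first search. Given the first $s-1$ layers, each remaining node $j$ joins $\partial_s(i)$ independently, with probability
$$\big(1-O(\Delta^s/n)\big)\sum_{v\in\partial_{s-1}(i)}\bar A_{vj}.$$
The conditional mean of $|\partial_s(i)|$ is thus $(1-O(\Delta^s/n))\Delta|\partial_{s-1}(i)|$. Chernoff's bound, induction and a union bound give the sizes. A single shortest path gives the lower bound on $W^s_{ij}$. These lower bounds account for mass $1-O(n^{-c})$ in row $i$, which proves the last claim. □

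## B PROOF OF LEMMA 6

Let $k=\lceil\log^{2/3}n\rceil$. All paths below are self-avoiding and have length $O(k)$, and $k^{O(k)}=n^{o(1)}$. "Most rows" means all but $n^{1-c}$ rows.

Write $F\approx F'$ if $\|F-F'\|_F^2\le n^{1-c}$. In that case most rows of $F-F'$ have length $O(n^{-c})$. The relation is preserved by linear combinations with $n^{o(1)}$ terms and coefficients of size $n^{o(1)}$. It is also preserved by multiplication with a matrix of norm $n^{o(1)}$, such as $\mathsf U_l(H)$ for $l=O(k)$.

We prove $n^{o(1)}$ moment bounds, each with a fixed polynomial saving. By Markov's inequality and a union bound, their consequences hold simultaneously w.h.p.

### B.1 Path Matrices

For a path $\gamma=(\gamma_0,\dots,\gamma_s)$, let $H_\gamma$ be the product of the entries of $H$ along its edges. Define $f_0=1$ and
$$f_r(\gamma)=\lambda^{t-r}\big(\chi_{\gamma_0\gamma_r}-\lambda\chi_{\gamma_0\gamma_{r-1}}\big)\qquad(1\le r\le t).$$
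If the communities along $\gamma$ follow the Markov chain $\Pi$, then $f_1,\dots,f_t$ are martingale differences. Their sum is $\chi_{\gamma_0\gamma_t}-(K-1)\lambda^t$. For $s\ge r$, let
$$(S^r_s)_{ij}=\sum_{\gamma:\,i\to j,\ \text{length }s}f_r(\gamma)H_\gamma,$$
and put $S^r_{r-1}=0$. In particular, $S^0_0=I$ and $S^0_1=H$.

For $i\ne j$ we have $\mathbb EH_{ij}^2=(1+\lambda\chi_{ij})(1-\bar A_{ij})/n$. Hence $\sum_\gamma\mathbb EH_\gamma^2\le1$, where the sum is over paths with a given start and length. Also, $\mathbb E|H_{ij}|^m\le(K\Delta/n)\Delta^{-m/2}$ for $m\ge2$.

**Claim 1.** *$S^r_sH\approx S^r_{s+1}+S^r_{s-1}$ for $s\ge r$. Consequently, $S^r_{r+l}\approx S^r_r\,\mathsf U_l(H)$.*

*Proof.* The case $s=0$ is exact. For $s\ge1$, the entry $(S^r_sH)_{ij}$ extends each path $\gamma$ from $i$ by one step to $j$. The terms with $j\notin\gamma$ give $S^r_{s+1}$.

If $j=\gamma_m$ with $m\le s-2$, the term is a product over $s+1$ distinct edges. Different edge sets give orthogonal terms, and for fixed $i$ each edge set occurs at most twice. So these terms contribute $O(k/n)$ to the expected squared length of a row.

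If $j=\gamma_{s-1}$, the terms sum to
$$\sum_{\gamma':\,i\to j,\ \text{length }s-1}H_{\gamma'}\sum_{v\notin\gamma'}f_r(\gamma',v)H_{jv}^2.$$
The inner sum is $f_r(\gamma')+e_{\gamma'}$ if $s>r$. If $s=r$, it is $e_{\gamma'}$, by the martingale property. In both cases the error $e_{\gamma'}$ has mean $O((\Delta+k)/n)$ and variance $O(1/\Delta)$. It is independent of $H_{\gamma'}$ and involves only edges at $j$.

Two distinct paths $\gamma'$ differ in an edge not incident to $j$. So the terms $H_{\gamma'}e_{\gamma'}$ are orthogonal, and they contribute $O(n^{-c})$ to the expected squared length of a row. The remaining terms give $S^r_{s-1}$.

The second statement follows from the recurrence $\mathsf U_{l+1}(x)=x\mathsf U_l(x)-\mathsf U_{l-1}(x)$. Indeed, $S^r_{r+l}-S^r_r\mathsf U_l(H)$ is a signed sum of $l$ of the above errors, each multiplied by some $\mathsf U_{l'}(H)$. □

**Claim 2.** *For most $i$, the inner product of row $i$ of $S^r_s$ with row $i$ of $S^{r'}_{s'}$ is*
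$$\nu_r\,\mathbb 1\{r=r',\,s=s'\}+O(n^{-c}),$$
*where $\nu_0=1$ and $\nu_r=O(1)$.*

*Proof.* The inner product is a sum over pairs of paths from $i$ with a common endpoint. Only equal paths contribute to its mean. So the mean is zero if $s\ne s'$. Otherwise it is the expectation of $f_rf_{r'}$ under the Markov chain, up to an error $O(k\Delta/n+k^2/n)$. This expectation vanishes for $r\ne r'$.

The variance is a sum over two such pairs. A term vanishes unless the pairs share an edge and every edge is used at least twice. The terms whose union has $v$ vertices and $e\le s+s'$ edges contribute at most
$$k^{O(k)}\,n^{v-1}(K\Delta/n)^e\,\Delta^{-(s+s')}.\tag{10}$$
If the union has a cycle, then $v\le e$ and (10) is at most $n^{-1+o(1)}$. If it is a tree, the two paths in each pair coincide. The shared edge then forces $e<s+s'$, and (10) is at most $n^{o(1)}/\Delta$. Chebyshev's inequality completes the proof. □

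**Claim 3.** *For $s>t$, most rows satisfy $\sum_j(S^r_s)_{ij}^4\le\Delta^{-t}n^{-c}$.*

*Proof.* The expectation is a sum over four paths from $i$ with a common endpoint, and (10) applies with $s'=s$. Unions with a cycle contribute at most $n^{-1+o(1)}$. If the union is a tree, all four paths coincide, so $e=s$ and the contribution is at most $n^{o(1)}\Delta^{-s}$. Both bounds are polynomially smaller than $\Delta^{-t}$. □

### B.2 A Polynomial Concentrated on the Bands

The polynomials $\mathsf U_l$ are orthonormal for
$$\langle\mathsf p,\mathsf q\rangle=\frac2\pi\int_0^\pi\mathsf p(2\cos\vartheta)\,\mathsf q(2\cos\vartheta)\sin^2\vartheta\,d\vartheta.$$
We use the coefficients of the Fejér–Korovkin kernel. Let
$$a_l=\sqrt{\frac2{k+1}}\,\sin\frac{\pi l}{k+1},\qquad\varphi=\sum_{l=1}^ka_l\,\mathsf U_{2tl-1},\qquad\kappa=\cos\frac\pi{k+1}.$$
Then $\sum_la_l^2=1$ and $\sum_la_la_{l+1}=\kappa$. Therefore
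$$2\varphi(2\cos\vartheta)^2\sin^2\vartheta=2\Big(\sum_la_l\sin2tl\vartheta\Big)^2=1+2\kappa\cos2t\vartheta+\cdots,$$
where the omitted cosines have frequency at least $4t$. Since $\mathsf U_l(2\cos\vartheta)=\sum_{j=0}^l\cos(l-2j)\vartheta$, we obtain for $0\le l\le m\le t$
$$\langle\mathsf T_m\varphi^2,\mathsf U_l\rangle=\begin{cases}0&\text{if }l<m,\\1&\text{if }l=m<t,\\1+\kappa&\text{if }l=m=t.\end{cases}\tag{11}$$
In the same way, $\langle\mathsf T_t\varphi,\mathsf T_t\varphi\rangle=(1+\kappa)/2$, and $\langle\mathsf T_m\varphi,\mathsf T_m\varphi\rangle\le\langle\varphi,\varphi\rangle=1$.

### B.3 The Factorization

For a polynomial $\mathsf p$, let $S^r[\mathsf p]=\sum_l\langle\mathsf p,\mathsf U_l\rangle S^r_{r+l}$. For all polynomials used below, Claim 1 gives $S^r[\mathsf p]\approx S^r_r\,\mathsf p(H)$. Define
$$Y=\varphi(H),\qquad X=\frac{S^0[\mathsf T_t\varphi]}{1+\kappa}+\zeta\sum_{r=1}^tS^r[\mathsf T_{t-r}\varphi].$$
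By Claim 2 and $Y\approx S^0[\varphi]$, most rows satisfy
$$\|y_j\|^2\le1+O(n^{-c}),\qquad\|x_i\|^2\le\frac1{2(1+\kappa)}+O(\zeta^2+n^{-c})=\frac14+O(\zeta^2+k^{-2}).\tag{12}$$
By Claim 1 and (11),
$$XY^\top\approx\frac{S^0[\mathsf T_t\varphi^2]}{1+\kappa}+\zeta\sum_{r=1}^tS^r[\mathsf T_{t-r}\varphi^2]=\Big(S^0_t+\zeta\sum_{r=1}^tS^r_t\Big)+Z^>,$$
where $Z^>$ is a combination of matrices $S^r_s$ with $s>t$. The matrix in parentheses has entries $\omega_{ij}(S^0_t)_{ij}$.

*The main term.* We have $S^0_t\approx\mathsf U_t(H)\approx\mathsf U_t(\sqrt\Delta N)$. By Lemma 1, the entries of the last matrix at distance $t$ are
$$\Delta^{t/2}\big(W^t_{ij}+O(1/n)\big)\ge\big(1-O(n^{-c})\big)\Delta^{-t/2}.$$
Each row has $(1+O(n^{-c}))\Delta^t$ such entries, and by Claim 2 most rows have length $1+O(n^{-c})$. So most rows of $S^0_t$ are within Euclidean distance $O(n^{-c})$ of $\Delta^{-t/2}\mathbb 1_{\partial_t(i)}$.

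*The remainder.* By Claim 3, most rows satisfy $\sum_j(Z^>_{ij})^4\le\eta^4\Delta^{-t}$ for some $\eta=n^{-c}$. In such a row, the $O(\Delta^t)$ entries at distance at most $t$ have total squared size $O(\eta^2)$, by Cauchy–Schwarz. The entries larger than $\eta\Delta^{-t/2}$ in absolute value have total squared size at most $\eta^2$.

It follows that most rows of $XY^\top$ are within Euclidean distance $O(n^{-c})$ of $\Delta^{-t/2}$ times a row of the required form.

*Corrections.* Set to zero the rows $y_j$ that violate (12). Each such $j$ lies in $\partial_t(i)$ for at most $2\Delta^t$ nodes $i$. So for most $i$, only an $O(n^{-c})$ fraction of $\partial_t(i)$ is affected, and the conclusion of the previous paragraph still holds.

Set $x_i=0$ whenever that conclusion or (12) fails. Bring the remaining rows exactly to the required form by adding a matrix whose rows have length $O(n^{-c})$. The result has $\gamma_2$ norm at most $\frac12+O(\zeta^2+k^{-2})$. Multiplying it by $\Delta^{t/2}$ gives $\Omega$. □

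## C PROOF OF LEMMA 7

If $\rho\le\ell/2$ (Case I), let $\beta=\rho$ and $\zeta=0$. Otherwise (Case II), let $\beta=h(u)=\min(\rho,h(0))$ and $\zeta=-\theta_u/\beta$. In Case II we have $\beta\asymp\log n$ and
$$\beta\,\omega_{ij}=\log\frac{n(w_t-u)}{\Delta^t\,G_u(\sigma_i,\sigma_j)}.\tag{13}$$
In both cases, $\beta\le\rho$, $\ \beta=O(\log n)$, and $u\beta=u\rho$.

Define $Z^{\rm near}_{ij}=\log(n\tilde P_{ij})-\log G_u(\sigma_i,\sigma_j)$ at distances below $t$, including $i=j$, and let it be zero elsewhere. Let $b$ be the largest length of a row of $Z^{\rm near}$. Then $b=O(\Delta^{(t-1)/2}\log n)$, and $b=O(\varepsilon)$ when $t=1$. So $b=o(R_+^2)$ by Definition 2. With $\Omega$ from Lemma 6, set
$$Z=\theta_u\chi+Z^{\rm near}+(1-\tau)\beta\,\Omega,\qquad\tau=C\big(\log^{-4/3}n+b/R_+^2\big).$$
We have $\tau=o(1)$ and $\tau\beta=O(\log^{-1/3}n+b\Delta^{-t/2})=o(1)$. Hence $\tau\beta=o(\hat\rho)$.

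**Feasibility.** A regular simplex shows that $\gamma_2(\theta_u\chi)\le(K-1)\theta_u\le R_0^2$. So for $C$ large enough,
$$\gamma_2(Z)\le R_0^2+b+(1-\tau)\big(1+O(\log^{-4/3}n)\big)R_+^2\le R^2.$$
Thus $Z=XY^\top$ for vectors of length at most $R$, which we may take in $\mathbb R^n$. By (1), it suffices to show that the divergence is $o(\hat\rho)$ and that the linear term is $u\rho+o(\hat\rho)$.

**The divergence.** Let $e_{ij}=Z_{ij}+g_u-\log(n\tilde P_{ij})$. Using $\log x\le x-1$, the divergence in row $i$ is
$$\log\sum_j\tilde P_{ij}e^{e_{ij}}-\sum_j\tilde P_{ij}e_{ij}\le\sum_j\tilde P_{ij}\,\psi(e_{ij}).\tag{14}$$

- At distances below $t$, we have $e_{ij}=0$.

- At distances above $t$, we have $\tilde P_{ij}=F_{ij}$, so $e_{ij}=O(\varepsilon+\beta n^{-c})$. These pairs contribute $O(\varepsilon^2+\beta^2n^{-2c})$. This is $o(\hat\rho)$ because $\rho\ge c\Delta^{-1/2}$.

- At distance $t$ in Case I, again $\tilde P_{ij}=F_{ij}$, and $|e_{ij}|\le\rho+O(\varepsilon)$. These pairs have mass $O(e^{-\ell})$. They contribute $O(\varepsilon^2+\rho^2e^{-\ell/2})=o(\hat\rho)$.

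- At distance $t$ in Case II, we have $\hat\rho=1$. Put $m=(w_t-u)\Delta^{-t}$, so that $nm\ge n^c$ by (13). In the nonzero rows of $\Omega$, we have $e_{ij}=\log(m/\tilde P_{ij})+o(1)$. By (3) and Lemma 1(3),
$$\tilde P_{ij}\ge(1-O(\varepsilon))m,\qquad\sum_{j\in\partial_t(i)}|\tilde P_{ij}-m|=O(n^{-c}).$$
Hence $-O(\log n)\le e_{ij}\le o(1)$, and $e_{ij}=o(1)$ outside a set of $\tilde P$-mass $O(n^{-c})$. These pairs contribute $o(1)$. In the zero rows of $\Omega$ we still have $-O(\log n)\le e_{ij}\le o(1)$, so those rows contribute $O(n^{-c}\log n)$ in total.

**The linear term.** We have $\langle\Gamma,\chi\rangle=0$ and $\frac1n|\langle\Gamma,Z^{\rm near}\rangle|=O(b\Delta^{-t/2})=o(\hat\rho)$. Next,
$$\tfrac1n\langle\Gamma,\Omega\rangle=\sum_{ij}\pi_i(P-\tilde P)_{ij}\,\Omega_{ij}.$$
Distances above $t$ contribute $O(n^{-c})$, since the rows of $P-\tilde P$ have $\ell_1$ norm at most two. At distance $t$,
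$$(P-\tilde P)_{ij}=uW^t_{ij}+\sum_{s>t}w_sN^s_{ij}+O(1/n).$$
For $s>t$ we have $\sum_{j\in\partial_t(i)}|N^s_{ij}|\le\|N^s\|\,|\partial_t(i)|^{1/2}=O(\Delta^{-1/2})$. By Lemma 1, $\sum_{j\in\partial_t(i)}W^t_{ij}\,\omega_{ij}=1+O(n^{-c})$. Thus $\frac1n\langle\Gamma,\Omega\rangle=u+O(n^{-c})$, and
$$\tfrac1n\langle\Gamma,Z\rangle=(1-\tau)\beta\big(u+O(n^{-c})\big)+o(\hat\rho)=u\rho+o(\hat\rho).$$
This proves the lemma for $d\ge n$.

**Smaller dimensions.** Let $d\ge R^2(R^2+\Delta^{t/2})\log^2n$. Multiply $X$ and $Y$ on the right by the same $n\times d$ matrix with independent $\mathcal N(0,1/d)$ entries. By the Johnson–Lindenstrauss lemma, with probability $1-o(1)$ all inner products and squared lengths change by $O(R^2\eta)$, where $\eta=\sqrt{\log n/d}$.

The linear term keeps its mean, and its variance is at most
$$\frac2d\,\Big\|\frac{X^\top\Gamma Y}n\Big\|_F^2=O(\rho^2/d).$$
So some projection satisfies the Johnson–Lindenstrauss bounds and changes the linear term by $O(\rho/\sqrt d)=o(\hat\rho)$. Rescaling the vectors by $1-O(\eta)$ restores feasibility and changes the linear term by a further $o(\hat\rho)$.

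Each $e_{ij}$ has now moved by $O(R^2\eta)$, and $R^4\eta^2=o(\hat\rho)$. Since $\psi(x+y)\le C(\psi(x)+y^2)$ for $|y|\le1$, the bound (14), averaged over rows, remains $o(\hat\rho)$. □
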